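\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\Vp}{V_{\mathrm{proj}}}
\newcommand{\Vs}{V_{\mathrm{share}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{How Economical Is Projection?\\
Tight Turnover Bounds for Tracking Experts with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total weight that an algorithm moves while tracking $n$ experts.
Robinson and Herbster~\cite{RH21} showed that, from a common state, a relative
entropy projection moves less weight than the corresponding weight-sharing
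update. We determine how far this guarantee extends to whole runs. Without
memory, and with switching rate $\alpha$, projection is $(n+O(1))$-competitive
with the best offline schedule for bounded losses, and no randomized online
algorithm is better than $(1-\alpha)n$-competitive. Its worst-case ratio to
Fixed-Share is $\Theta(\alpha n+\ln n)$. With memory the advantage can reverse
completely. For $k\gg m\ln n$ switches among $m$ experts we construct a periodic
sequence of bounded losses on which sharing moves $O(m/n)$ in total while
projection moves $\Omega(k)$. The resulting ratio, of order $nk/m$, is the worst
possible. Moreover, no online algorithm that maintains the same memory
constraints is competitive.
\end{abstract}

\section{Introduction}

We consider prediction with expert advice when the best expert changes over
time. A \texttt{learner} keeps a weight for each of $n$ experts. On every trial
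\texttt{nature} reveals the experts' losses, and \texttt{learner} updates the
weights in two steps. The first step multiplies each weight by a factor that
depends on the expert's loss. The second step gives some weight to experts that
have too little, so that they can recover quickly if they begin to predict well.
An algorithm with long-term memory directs this weight to experts that did well
in the past.

Our subject is the cost of the second step. In portfolio selection the first
step is the movement of prices and is free, while the second is a trade. The
total weight traded is called the \emph{turnover}. There are two standard ways
to trade. One may \emph{share} a fixed fraction of all weight, or one may
\emph{project} onto a set in which every weight is above a floor. Robinson and
Herbster~\cite{RH21} gave an algorithm with memory of each kind, Share-$\theta$
and PoDS-$\theta$, and proved the same regret bound for both. Their reason to
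prefer projection is that it trades less on any trial which both algorithms
begin in the same state. As they note, the states generally differ after the
first trial. This leaves open which algorithm trades less over a whole run.

\paragraph{Contributions.}
We answer this question with matching upper and lower bounds, both against
sharing and against the best schedule of trades in hindsight
(Table~\ref{tab}). When the floors are fixed we prove a cumulative guarantee for
projection and show that essentially no online algorithm has a better one.
Projection can nevertheless trade more than Fixed-Share, and we find the
worst-case factor. When the floors have memory, we construct a sequence on which
Share-$\theta$ has bounded turnover for all time while PoDS-$\theta$ trades at a
constant fraction of its maximum rate. Finally, we show that the guarantee for
fixed floors has no analogue with memory, for any online algorithm that
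maintains these floors.

Section~\ref{sec:background} describes the model and earlier work.
Section~\ref{sec:fixed} treats fixed floors, Section~\ref{sec:memory} treats
floors with memory, and Section~\ref{sec:discussion} concludes. The proofs are
given in the appendices.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Worst-case ratio of turnovers & No memory ($\theta=0$) & Memory ($\theta>0$)\\
\midrule
Projection to sharing
 & $\Theta(\alpha n+\ln n)$ (Thm.~\ref{thm:fs})
 & $\Theta(n\theta T)$ (Thm.~\ref{thm:memory})\\
Projection to offline optimum
 & $\le n+\sigma$ (Thm.~\ref{thm:upper})
 & unbounded (Thm.~\ref{thm:none})\\
Any online algorithm to offline optimum
 & $\ge(1-\alpha)n$ (Thm.~\ref{thm:lower})
 & unbounded (Thm.~\ref{thm:none})\\
\bottomrule
\end{tabular}
\caption{Results for a uniform initial floor. Here $\theta$ is the rate at which
the floors adapt, $T$ is the number of trials, and $\sigma$ bounds the range of
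the scaled losses. The theorems give the exact conditions.}
\label{tab}
\end{table}

\subsection{Preliminaries}

Let $\Delta_n$ be the probability simplex, with $n\ge2$. We write $\bm e_i$ for
a basis vector, $\bm 1$ for the all-ones vector, and $(x)_+:=\max\{x,0\}$. The
product $\odot$, the order $\succeq$ and quotients of vectors are taken
component-wise. A \emph{floor} is a positive vector $\bbeta$ with
$\|\bbeta\|_1=\alpha\in(0,1)$. Its smallest component is $\bmin$, and
$\cC(\bbeta):=\{\bm w\in\Delta_n:\bm w\succeq\bbeta\}$. The \emph{odds} of a
weight $w$ are $w/(1-w)$. When discussing a single trial we drop the index $t$
and mark the values for the next trial with a prime.

\section{Background}\label{sec:background}

On trial $t=1,\dots,T$ expert $i$ suffers loss $\ell^t_i$. For a learning rate
$\eta$ we call $r^t_i:=e^{-\eta\ell^t_i}>0$ its \emph{return}, and we call
$\bm r^1,\dots,\bm r^T$ a \emph{market}. Only the ratios of the returns on a
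trial matter, so any sequence of positive vectors is a market. A market has
\emph{volatility} at most $\sigma$ if $r^t_i/r^t_j\le e^\sigma$ for all $i,j,t$.
The loss update takes the weights $\bm w^t\in\Delta_n$ to
\[
 \dot{\bm w}^t:=\frac{\bm w^t\odot\bm r^t}{\bm w^t\cdot\bm r^t},
\]
after which \texttt{learner} trades to $\bm w^{t+1}\in\Delta_n$. The turnover on
trial $t$ and the total turnover are
\[
 \tau^t:=\tfrac12\|\bm w^{t+1}-\dot{\bm w}^t\|_1
 =\sum_{i=1}^n(w^{t+1}_i-\dot w^t_i)_+,
 \qquad V:=\sum_{t=1}^T\tau^t .
\]

\paragraph{Sharing.}
Share-$\theta$~\cite{RH21} has parameters $\alpha\in(0,1)$ and
$\theta\in[0,1)$. We denote its weights by $\bm s^t$ and its total turnover by
$\Vs$. It starts from $\bm s^1=\bm v^1=\bm 1/n$ and sets
\[
 \bm s^{t+1}=(1-\alpha)\dot{\bm s}^t+\alpha\bm v^t,\qquad
 \bm v^{t+1}=(1-\theta)\bm v^t+\theta\dot{\bm s}^t .
\]
The vector $\bm v^t$ is its memory. The case $\theta=0$ is
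Fixed-Share~\cite{HW98}.

\paragraph{Projection.}
The relative entropy projection of a positive $\bm w\in\Delta_n$ onto
$\cC(\bbeta)$ is given by~\cite[Theorem~1]{RH21}
\begin{equation}\label{eq:proj}
 \cP(\bm w;\cC(\bbeta))_i=\max\{\beta_i,\lambda w_i\},
\end{equation}
where $\lambda$ makes the components sum to one. Summing over $i$ shows that
$1-\alpha\le\lambda\le1$. The turnover of this step is therefore
$\sum_i(\beta_i-w_i)_+$, the least with which $\cC(\bbeta)$ can be reached.
We denote the weights of PoDS-$\theta$~\cite{RH21} by $\bm p^t$ and its total
turnover by $\Vp$. It starts from $\bm p^1=\bbeta^1/\alpha$ and sets
\[
 \bm p^{t+1}=\cP(\dot{\bm p}^t;\cC(\bbeta^t)),\qquad
 \bbeta^{t+1}=(1-\theta)\bbeta^t+\theta\alpha\dot{\bm p}^t .
\]
We take $\bbeta^1=\alpha\bm 1/n$ except in Section~\ref{sec:opt}. The case
$\theta=0$ is the projection update of Herbster and Warmuth~\cite{HW01}. Both
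algorithms have turnover at most $\alpha$ on every trial.

\paragraph{Admissible trajectories.}
Given a market, call a sequence of weights \emph{admissible} if
$\bm w^1=\bbeta^1/\alpha$ and, for all $t$,
\begin{equation}\label{eq:adm}
 \bm w^{t+1}\succeq(1-\alpha)\dot{\bm w}^t,\qquad
 \bm w^{t+1}\succeq\bbeta^t,\qquad\text{where}\quad
 \bbeta^{t+1}=(1-\theta)\bbeta^t+\theta\alpha\dot{\bm w}^t .
\end{equation}
An online algorithm is admissible if its trajectory always is. Both algorithms
above are admissible, Share-$\theta$ with $\bbeta^t=\alpha\bm v^t$. For a
comparator with $k$ switches among $m\ge2$ experts, Robinson and Herbster choose
\begin{equation}\label{eq:tuning}
 \alpha=\frac{k}{T-1},\qquad\theta=\frac{k-m+1}{(m-1)(T-2)},
\end{equation}
which satisfy $\theta\le\alpha$. For mixable losses they then bound the regret by
\[
 \eta^{-1}\bigl(m\ln n+(T-1)\mathcal H(\alpha)+(m-1)(T-2)\mathcal H(\theta)\bigr),
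\]
where $\mathcal H$ is the binary entropy~\cite[Theorem~3]{RH21}. Their proof
uses nothing about the trades beyond~\eqref{eq:adm}, so every admissible
trajectory has this regret bound.

We write $\OPT$ for the least total turnover of an admissible trajectory on the
given market. An online algorithm is $\rho$-\emph{competitive} if, for some
constant $A$, it has $\E V\le\rho\,\OPT+A$ on all markets of all lengths. The
expectation is over the algorithm's own randomness. We will also use the fact
that, for $\alpha\le1/2$, every admissible trajectory satisfies
\begin{equation}\label{eq:above}
 \bm w^t\succeq\bbeta^t\qquad\text{for all }t.
\end{equation}
Indeed, $\bbeta^{t+1}$ is a convex combination of $\bbeta^t$ and
$\alpha\dot{\bm w}^t$, and both lie below $\bm w^{t+1}$.

\subsection{Related work}

The closest result is~\cite[Theorem~4]{RH21}: if
$\dot{\bm p}^t=\dot{\bm s}^t$ and $\bbeta^t=\alpha\bm v^t$, then projection
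trades no more than sharing on trial $t$. We know of no earlier comparison of
the two total turnovers. Long-term memory originates with Bousquet and
Warmuth~\cite{BW02}, who also proposed a projection version of their algorithm.
Share-$\theta$ is equivalent to the specialist algorithm of Koolen, Adamskiy and
Warmuth~\cite{KAW12}. These works, and others on the same
problem~\cite{CGLS12,ZLDW19,ABH26}, are concerned with regret.

Transaction costs in portfolio selection are treated in~\cite{Singer97,BK99},
and the movement of share-type algorithms is bounded in~\cite{BB00,LH26}. Those
bounds control loss plus cost. They do not compare the turnover of one update
with that of another.

Our comparison with $\OPT$ is related to convex body
chasing~\cite{FL93,AGTG21,Sellke20}. In particular, Bhattacharya, Buchbinder,
Levin and Saranurak~\cite{BBLS23} show that relative entropy projections have a
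logarithmic competitive ratio for packing and covering constraints, if the
packing constraints may be slightly violated. In their problem the point stays
where it was left. In ours it drifts with the market, which also changes the
price of every later trade, and the optimal ratio is linear in $n$. We borrow
three standard tools: potential functions for competitive analysis~\cite{ST85},
random inputs for lower bounds~\cite{Yao77}, and the invariance of Hilbert's
projective metric under Bayesian updates, as used in filter
stability~\cite{AZ97}.

\section{Projection onto a fixed set}\label{sec:fixed}

Throughout this section $\theta=0$, so the floor $\bbeta$ never changes.

\subsection{Competing with the best trajectory}\label{sec:opt}

Here we allow a non-uniform floor. The relevant quantity is
\[
 \kappa:=\|\bbeta\|_1/\bmin,
\]
which equals $n$ for the uniform floor. Our first theorem is a cumulative
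guarantee for projection.

\begin{theorem}\label{thm:upper}
Let $\theta=0$. On any market of volatility at most $\sigma$, let $\bm q$ be any
trajectory in $\cC(\bbeta)$ with $\bm q^1=\bm p^1$, and let $V(\bm q)$ be its
total turnover. Then
\[
 \Vp\le\bigl(\kappa+\min\{\sigma,\ \ln(e/\bmin)\}\bigr)\,V(\bm q).
\]
In particular this holds with $\OPT$ in place of $V(\bm q)$.
\end{theorem}

There is no additive constant, and $\bm q$ need not satisfy the first inequality
in~\eqref{eq:adm}. With the uniform floor and log loss, the comparison therefore
covers every portfolio strategy that starts from uniform weights and has the
adaptive regret bound of Fixed-Share. Such a strategy has regret at most
$\ln(n/\alpha)$ on each single trial, which forces $w^t_i\ge\alpha/n$
(cf.~\cite{AKCV16}).

The next theorem shows that the factor $\kappa$ cannot be avoided, even with
randomization and arbitrarily small losses.

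\begin{theorem}\label{thm:lower}
Let $\theta=0$, $n\ge3$, $\sigma>0$ and $A>0$. For any floor $\bbeta$ and any
randomized online algorithm whose weights stay in $\cC(\bbeta)$, there is a
market of volatility at most $\sigma$ on which
\[
 \E V>(1-\alpha)\,\kappa\,\OPT+A .
\]
\end{theorem}

Thus for bounded losses and a uniform floor the optimal competitive ratio is
$(1+o(1))n$ as $\alpha\to0$ and $n\to\infty$, and projection attains it. The
idea of the lower bound is that the offline trajectory can sell an expert while
its weight is near the floor, where selling is cheap. The online algorithm
learns of this only after that expert has come to hold most of the weight. It
must then raise all the other experts instead.

\subsection{Competing with Fixed-Share}

We return to the uniform floor. Fixed-Share is not competitive: if the returns
oscillate slightly then it trades forever, although no trade is needed. One
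might expect that projection at least never trades more than Fixed-Share. This
is false, and the worst-case factor has two terms.

\begin{theorem}\label{thm:fs}
Let $\theta=0$. On every market,
\[
 \Vp\le(\alpha n+\ln n+3)\,\Vs .
\]
If $\alpha\le1/4$, then the supremum of $\Vp/\Vs$ over all markets is at least
\[
 \max\Bigl\{1,\ (1-\alpha)\alpha n,\ \frac{\log_2n-6}{57}\Bigr\},
\]
and is therefore $\Theta(\alpha n+\ln n)$.
\end{theorem}

The term $\alpha n$ arises when one expert is slightly better than the rest on
every trial. Fixed-Share sells its gains while its weight is about $1/n$.
Projection lets it grow until all the other experts are on the floor, and must
then keep buying all of them. As an example take $n=500000$, $k=40$ and
$T=4000$, the values in~\cite[Figure~1]{RH21}, with $\alpha=k/(T-1)$. Let one
expert return $1.007$ and the others $1$. The formulas of
Appendix~\ref{app:fs} give $\Vp>0.1$ and $\Vs<0.0002$.

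The term $\ln n$ does not vanish as $\alpha\to0$. It comes from a run in which
Fixed-Share's weight on an expert doubles $\log_2n$ times. Fixed-Share's costs
form a geometric series with sum $O(\alpha)$, whereas projection can be made to
pay $\Omega(\alpha)$ for almost every doubling. A constant number of further
trials then prepares the next such run.

\section{Turnover with memory}\label{sec:memory}

For $\theta=0$ the ratios above do not depend on the number of trials. When
$\theta>0$, each algorithm's floors depend on its own past weights, and the two
algorithms can come to remember different experts.

\begin{theorem}\label{thm:memory}
Let $0<\theta\le\alpha\le1/50$.
\begin{enumerate}
\item[(a)] On every market of length $T$, we have
$\Vp\le\max\{8,\,2\theta T\}\,n\,\Vs$.
\item[(b)] There is a periodic market of volatility $\ln2$ on which
\[
 \Vs\le\frac{450\,\alpha}{\theta n}\quad\text{for all }T,
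 \qquad
 \Vp\ge\frac{\alpha T}{23000}\quad\text{for all }T\ge\frac{225\log_2n}{\theta}.
\]
\end{enumerate}
Hence for such $T$ the worst-case ratio $\Vp/\Vs$ is $\Theta(n\theta T)$.
\end{theorem}

In the market of part (b) only expert $1$ moves. It falls, rebounds, and then
climbs slowly. During the fall both algorithms forget it at rate about $\theta$.
During the climb projection has no need to trade, so the expert's weight grows
at the full rate. Sharing keeps selling the expert, and its weight grows more
slowly. We make the climb long enough for PoDS-$\theta$ to recover its memory,
but too short for Share-$\theta$ to do so. As a result Share-$\theta$ forgets
the expert geometrically, while PoDS-$\theta$ pays to support it through every
fall.

\begin{corollary}\label{cor}
Let $m\ge2$ and $226\,m\log_2n\le k\le(T-1)/50$, and use the
tuning~\eqref{eq:tuning}. Then there is a market of volatility $\ln2$ with
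$\Vs=O(m/n)$ and $\Vp=\Omega(k)$. The worst-case ratio $\Vp/\Vs$ is
$\Theta(nk/m)$.
\end{corollary}

Since $\Vp\le\alpha T\le2k$ always, this is the largest possible order of
turnover. The choice of relative entropy is not to blame. The example includes
$n=2$, where projection is the only update that minimizes the turnover of each
step.

\paragraph{Other algorithms.}
Theorem~\ref{thm:memory} shows that PoDS-$\theta$ is not competitive. We now
show that no admissible algorithm is. Theorem~\ref{thm:lower} suggests the
reason: the floor of a forgotten expert tends to zero, so $\kappa$ becomes
arbitrarily large.

\begin{theorem}\label{thm:none}
Let $0<\theta\le\alpha\le1/50$, $0<\varepsilon\le\alpha$ and
$T\ge30\ln(1/\varepsilon)/\theta$. For every admissible randomized online
algorithm there is a market of length $T$ on which
\[
 \OPT\le\varepsilon T\qquad\text{and}\qquad
 \E V\ge\frac{\alpha T}{480\ln(1/\varepsilon)} .
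\]
\end{theorem}

For large $T$ we may take $\varepsilon=T^{-2}$. Every admissible algorithm then
pays $\Omega(\alpha T/\ln T)$ on a market with $\OPT\le1/T$. Up to the
logarithm, it pays the trivial bound $\alpha T$ on a market where almost no
trading was necessary.

\section{Discussion}\label{sec:discussion}

We determined how far the one-step advantage of projection extends. For fixed
floors it extends to an asymptotically optimal competitive ratio, though not to
dominance over Fixed-Share. For floors with memory it can be reversed by a
factor of order $nk/m$, and no admissible update is competitive. These results
do not affect the regret bounds of~\cite{RH21}, nor their one-step theorem.

We have not optimized the absolute constants. The $\ln n$ lower bound in
Theorem~\ref{thm:fs} and the market of Theorem~\ref{thm:none} use large losses,
and we do not know their exact counterparts for bounded volatility.
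Theorem~\ref{thm:none} concerns algorithms that maintain the
constraints~\eqref{eq:adm}, and does not cover every algorithm with a long-term
memory regret bound.

One question remains natural. Is there an admissible algorithm with memory whose
turnover is always within a constant factor of $\min\{\Vp,\Vs\}$, up to an
additive constant?

\paragraph{Ethical considerations.}
The results are theoretical and concern constructed worst cases. They should not
be read as predictions of trading costs in real markets.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

The loss update multiplies all the ratios $p_i/q_i$ by a common factor. A
potential that depends on these ratios only up to scale can therefore change
only when a trade is made. The following lemma describes the effect of a trade.
It is used again in Appendix~\ref{app:fs}.

\begin{lemma}\label{lem:step}
Let $\dot{\bm p},\dot{\bm q}\in\Delta_n$ be positive, let
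$\bm p'=\cP(\dot{\bm p};\cC(\bbeta))$ with multiplier $\lambda$, and let
$\bm q'\in\cC(\bbeta)$. Define
\[
 f_i:=\frac{p_i'}{\lambda\dot p_i},\qquad
 \rho:=\max_i\frac{\dot q_i}{q_i'},\qquad
 \dot Q:=\max_i\frac{\dot p_i}{\dot q_i},\qquad
 Q':=\max_i\frac{p_i'}{q_i'} .
\]
Then (i) $f_i\ge1$ and $(\beta_i-\dot p_i)_+\le\beta_i\ln f_i$ for all $i$, and
(ii) $Q'\le\lambda\rho\dot Q$.
\end{lemma}

\begin{proof}
By~\eqref{eq:proj} and $\lambda\le1$ we have
$f_i\ge\max\{1,\beta_i/\dot p_i\}$. Part (i) follows from $\ln y\ge1-1/y$.

For (ii), we claim that $Q'$ is attained at an index with $p_i'>\beta_i$. If
$Q'>1$, then any maximizing index has $p_i'>q_i'\ge\beta_i$. Otherwise
$\bm p'=\bm q'$ and every index is maximizing, and one of them has
$p_i'>\beta_i$ because $\alpha<1$. At such an index
$Q'=\lambda\dot p_i/q_i'\le\lambda\rho\dot Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
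We may assume $\sigma>0$. Let $\xi:=\min\{\sigma,\ln(e/\bmin)\}$, and define
\[
 Q:=\max_i\frac{p_i}{q_i},\qquad
 z_i:=\ln\frac{Qq_i}{p_i}\ge0,\qquad
 \Phi:=\sum_i\beta_iz_i .
\]
Initially $\Phi=0$. Fix a trial, let $\tau$ be the turnover of $\bm q$, and let
\[
 E_i:=(\beta_i-\dot p_i)_++\beta_i(z_i'-z_i).
\]
The sum of the $E_i$ is the turnover of projection plus the change in $\Phi$. As
$\Phi\ge0$, it suffices to prove that $\sum_iE_i\le(\kappa+\xi)\tau$.

Since $z_i=\ln(\dot Q\dot q_i/\dot p_i)$, Lemma~\ref{lem:step}(ii) gives
$z_i'-z_i\le\ln\rho+\ln(q_i'/\dot q_i)-\ln f_i$. Adding part (i),
\begin{equation}\label{eq:Ei}
 E_i\le\beta_i\ln\rho+\beta_i\ln(q_i'/\dot q_i).
\end{equation}
We claim that
\begin{equation}\label{eq:Ei2}
 E_i\le\beta_i\ln\rho+(1+\xi)(q_i'-\dot q_i)_+ .
\end{equation}
Note that $\rho\ge1$ and $1-e^{-\xi}\ge\xi/(1+\xi)$.

Suppose first that $\dot q_i\ge e^{-\xi}\beta_i$. If $q_i'\le\dot q_i$
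then~\eqref{eq:Ei2} is immediate from~\eqref{eq:Ei}. If $q_i'>\dot q_i$, then by
concavity the mean slope of $\ln$ on $[\dot q_i,q_i']$ is at most its mean slope
on $[e^{-\xi}\beta_i,\beta_i]$. The latter is
$\xi/(\beta_i(1-e^{-\xi}))\le(1+\xi)/\beta_i$, and~\eqref{eq:Ei2} follows.

Suppose next that $\dot q_i<e^{-\xi}\beta_i$. Since
$\dot q_i\ge e^{-\sigma}\beta_i$, we must have $\xi=\ln(e/\bmin)\ge1$. Using
$z_i\ge0$, $Q'\le1/\bmin$ and $p_i'\ge\beta_i$,
\[
 E_i\le\beta_i+\beta_i\ln\frac1{\bmin}+\beta_i\ln\frac{q_i'}{\beta_i}
 \le\xi\beta_i+q_i'-\beta_i\le\xi q_i' .
\]
Also $q_i'-\dot q_i\ge(1-e^{-\xi})q_i'\ge\xi q_i'/(1+\xi)$, which
proves~\eqref{eq:Ei2}.

Let $j$ attain $\rho$. Then~\eqref{eq:Ei} gives $E_j\le0$, and
$\ln\rho\le(\dot q_j-q_j')/q_j'\le\tau/\beta_j$. Summing~\eqref{eq:Ei2} over
$i\ne j$,
\[
 \sum_iE_i\le(\alpha-\beta_j)\frac{\tau}{\beta_j}+(1+\xi)\tau
 \le(\kappa+\xi)\tau.\qedhere
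\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Choose distinct indices $h,i,j$ with $\beta_j=\bmin$. The vertices of
$\cC(\bbeta)$ are $\bm a^l:=\bbeta+(1-\alpha)\bm e_l$ for $l=1,\dots,n$. Let
$\bar a:=a^j_j=1-\alpha+\beta_j$. For a small $\varepsilon>0$ define
$\bm\mu$ by
\[
 \mu_j:=\frac{\beta_j}{\beta_j+\varepsilon},\qquad
 \mu_i:=1+\frac{\varepsilon}{\beta_i},\qquad
 \mu_l:=1\quad(l\ne i,j).
\]
We require $\varepsilon<1-\alpha$, $\mu_j\ge1-\alpha$ and
$\mu_i/\mu_j\le e^\sigma$. Let $K:=e^\sigma/\bmin$ and $\pi:=1/(2K)$.

\paragraph{The market.}
The returns $\bm z'/\bm z$ carry an untraded portfolio from $\bm z$ to $\bm z'$.
By taking small steps we can thus carry a \emph{nominal} portfolio $\bm z$ along
any polygonal path in $\cC(\bbeta)$ with volatility at most $\sigma$. We first
carry it from $\bbeta/\alpha$ to $\bm a^j$, and then play $N$ rounds.

In each round $\bm z$ visits every vertex, ending with $\bm a^h$. It then moves
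along the edge from $\bm a^h$ to $\bm a^j$, stopping on the way at
$\bm d:=\bm a^h+\varepsilon(\bm e_j-\bm e_h)$. The round ends with one more
trial, during which $\bm z$ is left at $\bm a^j$. Independently of everything
else, the round is \emph{live} with probability $\pi$, and this last trial has
returns $\bm 1/\bm\mu$. Otherwise it has returns $\bm 1$.

\paragraph{The offline trajectory.}
It follows $\bm z$ without trading, except in live rounds. In a live round, on
reaching $\bm d$, it moves weight $\varepsilon$ from $j$ to $i$. This gives
$\bm\mu\odot\bm d$, and the trade is admissible because $\mu_j\ge1-\alpha$.
Along the rest of the edge it holds $\bm\mu\odot\bm z/(\bm\mu\cdot\bm z)$. There
we have $z_i=\beta_i$ and $z_j\ge\beta_j+\varepsilon$, so
\[
 \bm\mu\odot\bm z\succeq\bbeta\qquad\text{and}\qquad
 \bm\mu\cdot\bm z=1+\varepsilon-\frac{\varepsilon z_j}{\beta_j+\varepsilon}\le1 .
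\]
Hence it stays in $\cC(\bbeta)$, and the last trial returns it to $\bm a^j$.
Therefore $\E\,\OPT\le N\pi\varepsilon$.

\paragraph{The online algorithm.}
Fix a round, and condition on the earlier rounds and on the algorithm's random
choices. Let $U$ be its turnover in this round before the last trial. This does
not depend on whether the round is live. Put $y_l:=\ln(w_l/z_l)$.

Before the last trial, loss updates do not change the differences
$y_l-y_{l'}$. Every weight is at least $1/K$ both before and after a trade, so a
trade of turnover $\tau$ changes each difference by at most $2K\tau$. When
$\bm z=\bm a^l$ and the algorithm has made its trade, we have
$w_{l'}\ge\beta_{l'}=z_{l'}$ for all $l'\ne l$. Then $w_l\le z_l$, and so
$y_l-y_{l'}\le0$. Every vertex is visited, so all the differences are at most
$2KU$ just before the last trial.

In a live round the last trial would take the $j$th weight of $\bm a^j$ to
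\[
 g:=\frac{\bar a(1+\varepsilon/\beta_j)}
 {1+\bar a\varepsilon/\beta_j-\beta_i\varepsilon/(\beta_i+\varepsilon)}
 =\bar a+\bar a\kappa\varepsilon+O(\varepsilon^2),
\]
where we used $(1-\bar a)/\beta_j+1=\kappa$. For the algorithm it gives
$\dot w_j\ge e^{-2KU}g\ge g-2KU$. No point of $\cC(\bbeta)$ has $j$th weight
above $\bar a$, so the algorithm must sell at least $g-\bar a-2KU$. Its expected
turnover in the round is thus at least
\[
 U+\pi(g-\bar a-2KU)=\pi(g-\bar a).
\]
Since $\bar a>1-\alpha$, we can fix $\varepsilon$ so small that
$\gamma:=g-\bar a-(1-\alpha)\kappa\varepsilon$ is positive. Then
$\E[V-(1-\alpha)\kappa\,\OPT]\ge N\pi\gamma$, which exceeds $A$ for large $N$.
Some realization of the market satisfies the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:fs}}\label{app:fs}

Throughout this appendix $b:=\alpha/n$ is the common floor.

\begin{proof}[Proof of the upper bound]
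Define
\[
 A:=\sum_i\frac{s_i}{p_i},\qquad Q:=\max_i\frac{p_i}{s_i},\qquad
 \Phi:=n\ln\frac{AQ}{n}\ge0 .
\]
Initially $\Phi=0$, and loss updates do not change $AQ$. Fix a trial, and let
$\dot A$ and $\dot Q$ be the values after the loss update. Put
\[
 x_i:=n\dot s_i,\qquad
 D:=\sum_i(1-x_i)_+=\sum_i(x_i-1)_+\le n-1,\qquad
 c_i:=(1-\dot p_i/b)_+\le1 .
\]
Fixed-Share pays $bD$ and projection pays $b\sum_ic_i$. It suffices to show that
\begin{equation}\label{eq:fsgoal}
 \sum_ic_i+\Phi'-\Phi\le(\alpha n+\ln n+3)D .
\end{equation}
Let $B:=\sum_i\dot s_i/p_i'$. Lemma~\ref{lem:step}(ii) with $\bm q=\bm s$ gives
\[
 \Phi'-\Phi\le n\ln\rho+n\ln\frac{\lambda B}{\dot A}+n\ln\frac{A'}{B}.
\]
We bound the three terms in turn.

First, $(1-\alpha)x+\alpha\ge x^{1-\alpha}$ for $x>0$, so
$\rho=\max_ix_i/((1-\alpha)x_i+\alpha)\le\max_ix_i^\alpha$. Hence
\begin{equation}\label{eq:t1}
 n\ln\rho\le\alpha n\,(\max_ix_i-1)\le\alpha nD .
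\end{equation}

Second, $\dot A/\lambda=\sum_i\dot s_if_i/p_i'$. If $f_i>1$ then $p_i'=b$, and
we have $B\le1/b$. Therefore
\[
 \frac{\dot A}{\lambda B}=1+\frac1{bB}\sum_i\dot s_i(f_i-1)
 \ge\sum_i\dot s_if_i\ge\exp\Bigl(\sum_i\dot s_i\ln f_i\Bigr),
\]
by Jensen's inequality. Lemma~\ref{lem:step}(i) says that $\ln f_i\ge c_i$, so
\begin{equation}\label{eq:t2}
 \sum_ic_i+n\ln\frac{\lambda B}{\dot A}\le\sum_i(1-x_i)c_i\le D .
\end{equation}

Third, $A'-B=\sum_i(s_i'-\dot s_i)/p_i'\le bD/b=D$. We have $B\ge1$. By the
Cauchy--Schwarz inequality and $\sqrt x\ge\min\{x,1\}$, we also have
$B\ge(\sum_i\sqrt{\dot s_i})^2\ge(n-D)^2/n$. Thus
\[
 \frac{A'}{B}\le\min\Bigl\{1+D,\ 1+\frac{nD}{(n-D)^2}\Bigr\}
 \le\min\{n,\ (1-D/n)^{-2}\}.
\]
The function $-2\ln(1-D/n)$ is convex in $D$. It vanishes at $0$ and equals
$\ln n$ at $D=n-\sqrt n$. It follows, on either side of this point, that
\begin{equation}\label{eq:t3}
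 n\ln\frac{A'}{B}\le\frac{nD\ln n}{n-\sqrt n}
 =D\Bigl(\ln n+\frac{2\ln\sqrt n}{\sqrt n-1}\Bigr)\le(\ln n+2)D .
\end{equation}
Adding~\eqref{eq:t1}, \eqref{eq:t2} and~\eqref{eq:t3} gives~\eqref{eq:fsgoal}.
\end{proof}

\begin{proof}[Proof of the lower bounds $1$ and $(1-\alpha)\alpha n$]
On a single trial with returns $(\zeta,1,\dots,1)$, both turnovers tend to $b$
as $\zeta\to0$. This gives the bound $1$.

Now let every trial have returns $(1+\delta,1,\dots,1)$, with
$0<\delta<\alpha$, and let $\bar a:=1-(n-1)b$. Projection makes no trade until
$(1+\delta)^t$ exceeds $\bar a/b$. From then on $p_1=\bar a$, and each later
trial costs
\[
 \frac{\bar a(1-\bar a)\delta}{1+\bar a\delta}.
\]
For Fixed-Share we have $s_1'\le(1-\alpha+\delta)s_1+b$, so by induction
$1/n\le s_1\le b/(\alpha-\delta)$. Its turnover on a trial is $\dot s_1-s_1'$,
and $\dot s_1-s_1\le\delta s_1(1-s_1)$. Telescoping,
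\[
 \Vs=\sum_t(\dot s^t_1-s^t_1)+s^1_1-s^{T+1}_1
 \le\frac{T\delta b}{\alpha-\delta}\cdot\frac{n-1}{n}.
\]
Letting $T\to\infty$ and then $\delta\to0$ shows that the supremum is at least
$\bar a\alpha n\ge(1-\alpha)\alpha n$.
\end{proof}

\begin{proof}[Proof of the logarithmic lower bound]
We may assume $n>64$. Experts $3,\dots,n$, which we call the \emph{crowd},
always receive equal returns. Define
\[
 g_i:=\frac{s_i/p_i}{s_1/p_1},\qquad S:=g_2+g_3 .
\]
Loss updates do not change $\bm g$. By choosing the returns, \texttt{nature} can
make either $\dot{\bm p}$ or $\dot{\bm s}$ any positive probability vector that
is constant on the crowd. We call the state \emph{primed} if
$\min\{g_2,g_3\}\ge1/(24b)$.

\paragraph{Priming trials.}
Consider the two groups $\{2\}$ and $\{3,\dots,n\}$. Call the one with the
larger value of $g$ the \emph{carrier}, breaking ties arbitrarily, and denote
that value by $G$. A priming trial makes $\dot p_1=1/4$, and $\dot p_i=b$ for
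each member of the other group. The remaining weight, which is at least
$3/4-\alpha\ge1/2$, is spread equally over the carrier. All the weights are then
at least $b$, so projection does not trade.

Let $Z:=(\bm g\cdot\dot{\bm p})/(1-\alpha)$, so that $Z\ge G/2\ge S/4$. Since
$\dot s_i=g_i\dot p_i/(\bm g\cdot\dot{\bm p})$, the share update gives
$s_i'=(g_i\dot p_i+bZ)/Z$. Hence
\begin{equation}\label{eq:prime}
 g_i'=\frac{g_i+bZ/\dot p_i}{1+4bZ}.
\end{equation}
In particular $S'\ge(S+Z)/(1+4bZ)$, which rearranges to
$1/S'-4b\le\frac{S}{S+Z}(1/S-4b)$. Therefore
\begin{equation}\label{eq:contract}
 (1/S'-4b)_+\le\tfrac45\,(1/S-4b)_+ .
\end{equation}

Suppose now that $1/S\le5b$. Then $G\ge1/(10b)\ge1$, and so $G/2\le Z\le2G$.
By~\eqref{eq:prime}, one more priming trial gives the carrier a value of at
least $1/(1/G+8b)\ge1/(18b)$. It gives the other group a value of at least
$1/(1/Z+4b)\ge1/(24b)$. The state is then primed.

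Consequently finitely many priming trials take the initial state to a primed
state. Since $20(4/5)^{14}<1$, fifteen of them suffice from any state with
$1/S\le24b$. Each costs Fixed-Share at most $\alpha$.

\paragraph{A doubling run.}
From a primed state, play one trial that makes $\dot{\bm s}$ uniform. This costs
Fixed-Share nothing. Then play $H:=\lfloor\log_2n\rfloor$ trials with returns
$(2,2,1,\dots,1)$.

During these trials $s_1=s_2\ge1/n$, and $\dot s_1\le2^h/n$ on the $h$th of
them. Fixed-Share pays $2\alpha(\dot s_1-1/n)$ on each, and so at most $4\alpha$
in total.

We claim that $p_i/p_1\le24b$ for all $i\ge2$ throughout the run. This holds for
$\dot{\bm p}$ on the first trial, where $\dot p_i/\dot p_1=1/g_i$. The later
loss updates do not increase these ratios. Whenever the bound holds for
$\dot{\bm p}$, we have $\dot p_1\ge1/(1+24\alpha)\ge1/7$, and so
$p_1'\ge(1-\alpha)\dot p_1\ge1/10$. By~\eqref{eq:proj} we then have
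$p_i'/p_1'\le\max\{\dot p_i/\dot p_1,\,10b\}$. This proves the claim. As
$s_1=s_2$, the run ends with $g_2=p_1/p_2\ge1/(24b)$, and thus $1/S\le24b$.

Let $F:=(n-2)b\le1/4$ be the crowd's total floor. By the claim, the odds of its
total weight under projection are at most $24F$ when the doubling starts. Each
loss update halves these odds. Each projection either puts the crowd on its
floor or does not increase its weight. As $24<2^5$, the crowd is on its floor
after five doublings, and it stays there. Each of the remaining $H-5$ trials
costs projection at least
\[
 F-\frac{F}{2-F}\ge\frac{3F}{7}\ge\frac\alpha3 .
\]

We now alternate doubling runs with fifteen priming trials. Each cycle costs
Fixed-Share at most $19\alpha$ and projection at least $(H-5)\alpha/3$. Letting
the number of cycles grow shows that the supremum is at least
$(H-5)/57\ge(\log_2n-6)/57$.
\end{proof}

\section{Proof of Theorem~\ref{thm:memory} and Corollary~\ref{cor}}

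\begin{proof}[Proof of Theorem~\ref{thm:memory}(a)]
If $\Vs\ge\alpha/(2\theta n)$, then $\Vp\le\alpha T\le2\theta Tn\Vs$. So assume
that $\Vs<\alpha/(2\theta n)$.

Share-$\theta$ has turnover
$\tau^t=\frac\alpha2\|\dot{\bm s}^t-\bm v^t\|_1$. Thus
$|\dot s^t_i-v^t_i|\le\tau^t/\alpha$ and
$|v^{t+1}_i-v^t_i|\le\theta\tau^t/\alpha$. It follows that $v^t_i\ge1/(2n)$ for
all $i$ and $t$. Let $\epsilon_t:=2n\tau^t/\alpha$ and $\epsilon_0:=0$. Since
$\bm s^{t+1}-\bm v^{t+1}=(1-\alpha-\theta)(\dot{\bm s}^t-\bm v^t)$, we obtain
\[
 |\dot s^t_i/v^t_i-1|\le\epsilon_t,\qquad|s^t_i/v^t_i-1|\le\epsilon_{t-1}.
\]
The vector $\bm r^t$ is proportional to $\dot{\bm s}^t/\bm s^t$. If
$\epsilon_t+\epsilon_{t-1}<1/2$, this gives
\[
 \frac{\min_ir^t_i}{\max_ir^t_i}
 \ge\frac{1-\epsilon_t}{1+\epsilon_t}\cdot
    \frac{1-\epsilon_{t-1}}{1+\epsilon_{t-1}}
 \ge1-2\epsilon_t-2\epsilon_{t-1}.
\]
Otherwise the inequality between the outer terms is trivial.
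By~\eqref{eq:above} we conclude that
$\dot p^t_i\ge(1-2\epsilon_t-2\epsilon_{t-1})\beta^t_i$. So PoDS-$\theta$ pays
at most $2\alpha(\epsilon_t+\epsilon_{t-1})$ on trial $t$, and
$\Vp\le4\alpha\sum_t\epsilon_t=8n\Vs$.
\end{proof}

For part (b), let $L:=\lceil1/\theta\rceil$ and
$J:=\lceil\log_2(1/\alpha)\rceil$. Then
\[
 L\ge1/\alpha\ge50,\qquad1\le\theta L\le1.02,\qquad
 1/\alpha\le2^J\le2/\alpha,\qquad J\le L.
\]
Experts $2,\dots,n$ always return $1$. In each period, expert $1$ has
\begin{itemize}
\item a \emph{fall} of $30L$ trials with return $1/2$, then
\item a \emph{rebound} of $J$ trials with return $2$, then
\item a \emph{climb} of $24L$ trials with return $1+1.5\theta$.
\end{itemize}
A period has at most $55L$ trials. By symmetry it is enough to follow expert
$1$, and the turnover of a trade is the absolute change in its weight. We write
$s$, $v$, $p$ and $u:=\beta_1/\alpha$ for the scalars belonging to expert $1$.

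\begin{lemma}\label{lem:share}
Let $W:=\max\{v,s/2\}$. Suppose that a period starts with $s,v\le1/2$ and
$W=W_0$. Then $s,v\le2W_0$ throughout the period, and it ends with $W\le W_0/2$.
\end{lemma}

\begin{proof}
\emph{Fall.} Here $\max\{s,v\}$ does not increase, so
$\dot s=s/(2-s)\le\frac23s$. Hence $s'\le\frac23s+\alpha v$ and
$v'\le(1-\theta)v+\frac23\theta s$. With $\nu:=1-0.94\theta\ge0.98$,
\[
 v'+3\theta s'\le(1-\theta+3\alpha\theta)v+\tfrac89\cdot3\theta s
 \le\nu(v+3\theta s).
\]
Initially $v+3\theta s\le1.12W_0$. After $h$ trials we therefore have
$v\le1.12\nu^hW_0$. Summing the recursion for $s$ gives
\[
 s\le2(2/3)^hW_0+\frac{1.12\,\alpha\nu^hW_0}{\nu-2/3}
 \le(2\cdot0.69^h+3.6\alpha)\,\nu^hW_0 .
\]
For $h=30L$ we have $0.69^h\le1/h\le\alpha/30$. So, with $W_1:=\nu^{30L}W_0$,
the fall ends with $v\le1.12W_1$ and $s\le4\alpha W_1$.

\emph{Rebound.} Here $s'\le2(1-\alpha)s+\alpha v$ and $v'\le v+2\theta s$. Thus
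$s+\alpha v$, which starts at no more than $5.12\alpha W_1$, at most doubles on
each trial. Throughout the rebound,
\[
 s\le2^J\cdot5.12\alpha W_1\le10.24W_1,\qquad
 v\le1.12W_1+2\theta\cdot10.24W_1\le2W_1,
\]
and so $W\le6W_1$.

\emph{Climb.} Here $\dot s\le2(1+1.5\theta)W$. Using $\theta\le\alpha$,
\[
 s'/2\le(1+1.5\theta-\alpha/2)W\le(1+\theta)W,\qquad
 v'\le(1+\theta+3\theta^2)W\le(1+1.06\theta)W.
\]
Throughout the rebound and the climb we therefore have
\[
 W\le6W_0\exp\bigl(\theta L(-0.94\cdot30+1.06\cdot24)\bigr)
 \le6e^{-2.76}W_0\le W_0/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pods}
If a period starts with $u=u_0$, then it ends with $u\ge\min\{1/4,\,4u_0\}$. If
$u_0\ge1/4$, then PoDS-$\theta$ pays at least $\alpha L/205$ during the period.
\end{lemma}

\begin{proof}
The projection clips $\dot p$ to the interval $[\alpha u,\,1-\alpha(1-u)]$. A
purchase of expert $1$ thus ends at a weight below $1/2$, and a sale ends at a
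weight above $1/2$. So if $o$ denotes the odds of $p$ and $r$ is the return of
expert $1$, then
\begin{equation}\label{eq:odds}
 \min\{ro,1\}\le o'\le\max\{ro,1\}.
\end{equation}
We also have $u'=(1-\theta)u+\theta\dot p$, and $o\ge p\ge\alpha u$
by~\eqref{eq:above}. For $\theta\le1/50$ we have $\ln(1-\theta)\ge-1.03\theta$
and $\ln(1+1.5\theta)\ge1.47\theta$.

The fall ends with $o\ge\alpha(1-\theta)^{30L}u_0$. By~\eqref{eq:odds} and
$2^J\alpha\ge1$, after the rebound and $23L$ trials of the climb we have
\[
 o\ge\min\bigl\{1,\ e^{\theta L(1.47\cdot23-1.03\cdot30)}u_0\bigr\}
 \ge o_*:=\min\{1,16u_0\}.
\]
On each of the last $L$ trials we then have $\dot p\ge o_*/2$. The period ends
with $u\ge(1-(1-\theta)^L)o_*/2\ge o_*/4$, which is the first claim.

For the second claim, let $R:=2^J(1+1.5\theta)^{24L}$. Then
$1\le R\le2Le^{37}\le2^{30L}$. Initially $o\le1$. By~\eqref{eq:odds} and
induction, every period starts with $o\le R$ and every fall ends with $o\le1$.

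Suppose that $u_0\ge1/4$, and consider the first $3L$ trials of the fall.
Throughout them $u\ge\frac14(1-\theta)^{3L}\ge1/100$, so
$o\ge p\ge\alpha/100\ge1/(100L)$. The loss updates lower $\ln o$ by $3L\ln2$ in
total. The purchases must therefore raise it by at least
\[
 3L\ln2-\ln R-\ln(100L)\ge2.07L-2\ln L-42.3\ge L,
\]
where the last step uses $L\ge50$. A purchase of size $\tau$ raises $\ln o$ by
at most $\tau/(\dot p(1-p'))$. Here $\dot p\ge p/2\ge\alpha/200$ and
$p'\le\alpha\le1/50$, so this is at most $205\tau/\alpha$. Hence the purchases
total at least $\alpha L/205$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}(b)]
Initially $s=v=W=1/n$. By induction Lemma~\ref{lem:share} applies to every
period, and $W_0$ at least halves from one period to the next. Each trial costs
Share-$\theta$ exactly $\alpha|v-\dot s|$, which is at most $4\alpha W_0$. Hence
\[
 \Vs\le4\alpha\cdot55L\cdot\frac2n\le\frac{450\,\alpha}{\theta n}.
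\]
Initially $u=1/n$. By Lemma~\ref{lem:pods}, every period after the first
$\lceil\log_4n\rceil\le\log_2n$ starts with $u\ge1/4$. If
$T\ge225\log_2n/\theta$, then $T\ge220L\log_2n$. The number of such periods that
are completed is then at least
\[
 \frac{T}{55L}-1-\log_2n\ge\frac{T}{110L}.
\]
Each costs at least $\alpha L/205$, so $\Vp\ge\alpha T/23000$. Finally,
$\Vs>0$ on this market, so (a) and (b) together give the ratio
$\Theta(n\theta T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under~\eqref{eq:tuning} we have $0<\theta\le\alpha\le1/50$ and
$\theta T\ge k/m-1\ge225\log_2n$. Also $\theta T=\Theta(k/m)$,
$\alpha/\theta\le2m$ and $\alpha T\ge k$. Now apply Theorem~\ref{thm:memory}.
\end{proof}

\section{Proof of Theorem~\ref{thm:none}}

\begin{proof}
Split the experts into the groups $\{1\}$ and $\{2,\dots,n\}$. Returns are
always equal within a group. The weight and the floor of a group mean the sums
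over its members. Let
\[
 \delta:=\frac\theta2,\qquad
 L:=\Bigl\lceil\frac{5\ln(1/\varepsilon)}{\theta}\Bigr\rceil
 \le\frac{6\ln(1/\varepsilon)}{\theta},\qquad
 \omega:=\frac{\alpha(1-\theta)^T}{n},\qquad
 \zeta:=\frac{\omega^2}{2}.
\]
Then $(1+\delta)^L\ge\varepsilon^{-2}$, $(1-\theta)^L\le\varepsilon$ and
$T\ge5L$.

\paragraph{The market.}
Any return that is not mentioned equals $1$. The market opens with $L$ trials on
which $\{2,\dots,n\}$ returns $1+\delta$, after which we call $\{1\}$ the
\emph{light} group. It continues in rounds of four stages.
\begin{enumerate}
\item There is one trial with returns $\bm 1$.
\item For $L$ trials the light group returns $1+\delta$.
\item There are $L$ trials with returns $\bm 1$.
\item A fair coin picks a group, which returns $\zeta$ for $L$ trials. This
group is the light group of the next round.
\end{enumerate}
We play $\lfloor(T-L)/(4L)\rfloor\ge T/(10L)$ rounds, and fill the remaining
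trials with returns $\bm 1$.

\paragraph{The online algorithm.}
At the start of stage~4 the floors of the two groups sum to $\alpha$ and are
independent of the coin. The floor $F$ of the picked group therefore has
expectation $\alpha/2$. By~\eqref{eq:adm} and~\eqref{eq:above}, all weights and
floors are at least $\omega$ throughout the market. On each trial of stage~4 the
loss update thus leaves the picked group with weight at most
$\zeta/\omega=\omega/2$, which is at most half its current floor. That floor
shrinks by a factor of at worst $1-\theta$ per trial. The turnover in this stage
is therefore at least
\[
 \frac F2\sum_{h=0}^{L-1}(1-\theta)^h\ge\frac{F}{4\theta}.
\]
Summing over the rounds gives
\[
 \E V\ge\frac{T}{10L}\cdot\frac{\alpha}{8\theta}
 \ge\frac{\alpha T}{480\ln(1/\varepsilon)} .
\]

\paragraph{The offline trajectory.}
It keeps equal weights within each group and knows all the coins. We first note
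when it can avoid trading. Holding is admissible on trial $t$ if
$\dot{\bm w}^t\succeq\bbeta^t$. If it holds on such a trial, and the next
returns lie in $[1,1+\delta]$, then
\begin{equation}\label{eq:hold}
 \dot{\bm w}^{t+1}\succeq\frac{\dot{\bm w}^t}{1+\delta}
 \succeq(1-\theta+\theta\alpha)\dot{\bm w}^t\succeq\bbeta^{t+1},
\end{equation}
so it can hold again. By~\eqref{eq:above}, it can also hold on any trial with
returns $\bm 1$.

Since $\dot{\bm w}^1\succeq\bm w^1/(1+\delta)\succeq\bbeta^1$, it can hold
throughout the opening. The light group then has weight at most $\varepsilon$.
We show that this is true at the start of every round, and that no trial costs
more than $\varepsilon$.

In stage~1 it raises the light group's weight to exactly $\varepsilon$. This is
admissible, because the other group keeps weight $1-\varepsilon\ge1-\alpha$.

In stage~2 there are two cases. If the coin will pick the light group, it trades
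that group back to weight $\varepsilon$ on every trial, at a cost of at most
$\delta\varepsilon$. This is admissible by~\eqref{eq:above} and
$(1-\alpha)(1+\delta)\le1$. If the coin will pick the other group, it holds. On
the first trial this is admissible, because the light group's weight rises and
the other group's weight stays above $(1-\varepsilon)/(1+\delta)\ge\alpha$. On
the later trials it is admissible by~\eqref{eq:hold}. The light group then ends
the stage with odds at least $\varepsilon(1+\delta)^L\ge1/\varepsilon$. In both
cases, the group that the coin will pick now has weight at most $\varepsilon$.

In stage~3 it holds. The floor of that group ends at no more than
$\alpha\varepsilon+\alpha(1-\theta)^L\le2\alpha\varepsilon$.

In stage~4 it projects. The loss updates only lower the picked group's weight.
By induction that weight stays at most $\varepsilon$, and the group's floor
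stays at most $2\alpha\varepsilon\le\varepsilon$. Each trade costs no more than
this floor. This completes the round, and the trajectory holds on the final
filler trials.

Thus $\OPT\le\varepsilon T$ for every outcome of the coins. For some outcome,
the expected turnover of the online algorithm is at least its average over the
coins. That market satisfies the theorem.
\end{proof}

\end{document}
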